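# FairALM without the Regret Lemma: A Short Proof of Its Saddle Point Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

FairALM, due to Lokhande, Akash, Ravi and Singh, trains a classifier under a fairness constraint through a two-player game. Its main theorem says that the average play is an approximate saddle point of an augmented Lagrangian, with one rate for bounded multipliers and another for unrestricted ones. We prove both rates in a few lines, with no follow-the-leader analysis and no outside result. The unrestricted case needs no regret bound of any kind. It follows from the lengths of the dual steps, which also improves the rate from $\mathcal O(L^2\log^2T/T)$ to the asymptotically sharp $2L^2/T$. The bounded case takes one telescoping sum. We also settle what happens in that case when the dual plays are allowed to leave the bounded interval.

## 1. Introduction

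A fairness requirement on a classifier can often be written as a linear constraint, such as equal error rates on two groups. Training then becomes a game in which one player picks a classifier and the other puts a price on violating the constraint. Guarantees for such methods usually say that the average play is close to an equilibrium. A short proof of such a guarantee shows which features of the method it depends on.

**What does FairALM guarantee?** Lokhande et al. [5] add a proximal term to the Lagrangian of this game. Their Theorem 6 states that after $T$ rounds the average play is a $\nu$-approximate saddle point of the augmented function. The error $\nu$ has order $\sqrt{\log T/T}$ for bounded multipliers and order $\log^2T/T$ for unrestricted ones.

**Existing routes to such guarantees.** Earlier arguments fall into three groups. The *first* follows Freund and Schapire [3] in averaging best responses against a no-regret learner. For the ordinary Lagrangian with bounded multipliers, Agarwal et al. [1] do this with exponentiated gradient, and Cotter et al. [2] with projected gradient ascent, whose regret bound is due to Zinkevich [8]. The *second* group recovers primal solutions by averaging within a dual subgradient method [4, 6].

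The *third* route is that of [5], the only earlier proof of their theorem that we know. It identifies the dual update with follow-the-leader on strongly concave rewards and derives a logarithmic regret lemma, following [7]. Those rewards have moving proximal centers, while the Lagrangian has a fixed one. A correction term and Jensen's inequality bridge the difference, in separate upper and lower bounds for the average play. The correction term is then estimated in each regime. In the unrestricted regime this uses a worst-case bound on the drift of the multiplier.

**Scope and contributions.** Our **contribution** is a proof that dispenses with the auxiliary rewards, the regret lemma, the correction term and the separate upper and lower bounds. It starts from one inequality, the averaging step of [3].

For unrestricted multipliers, the new observation is that the drift alone proves the theorem. Moreover, the *mean* drift, unlike the worst-case drift, has no logarithm. For bounded multipliers, the proximal term can be treated as a bounded error, and the telescoping of squared distances from [8] finishes the proof. That device is standard, and we write it out in full.

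## 2. A Primer on the FairALM Game

**Basic notation.** There are $N$ classifiers. Classifier $i$ has error $e_i$ and disparity $d_i$, the difference of its conditional means on the two groups. We assume $\|d\|_\infty\le L$ with $L>0$, and write $\Delta$ for the probability simplex in $\mathbb R^N$. Fix $T\ge1$, $\eta>0$ and $B>0$, and put
$$
\ell=1+\log T,\qquad \eta_B=\frac BL\sqrt{\frac T\ell}.
$$

**The algorithm.** Start from $\lambda_1=0$. For $t=1,\dots,T$, Algorithm 1 of [5] sets
$$
i_t\in\operatorname*{argmin}_i\,(e_i+\lambda_td_i),\qquad r_t=d_{i_t},\qquad \lambda_{t+1}=\lambda_t+\frac{\eta\,r_t}{t}. \tag{1}
$$
Ties are broken arbitrarily. Rounds are numbered from $1$, as in the analysis in [5]. Let $q_t\in\Delta$ be the point mass at $i_t$. The average plays are $\bar q=\frac1T\sum_tq_t$ and $\bar\lambda=\frac1T\sum_t\lambda_t$, where $\sum_t$ always runs over $1\le t\le T$.

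**Approximate saddle points.** The augmented Lagrangian is
$$
L_T(q,\lambda)=\langle q,e\rangle+\lambda\langle q,d\rangle-\frac{(\lambda-\lambda_T)^2}{2\eta}.
$$
The average play is a *$\nu$-approximate saddle point on* $\Lambda\subseteq\mathbb R$ if, for all $q\in\Delta$ and $\lambda\in\Lambda$,
$$
L_T(\bar q,\bar\lambda)\le L_T(q,\bar\lambda)+\nu
\quad\text{and}\quad
L_T(\bar q,\bar\lambda)\ge L_T(\bar q,\lambda)-\nu. \tag{2}
$$
Theorem 6 of [5] asserts (2) in two regimes.

**(a) Bounded multipliers.** Here $\Lambda=[-B,B]$, the step size has the order of $\eta_B$, and $\nu=\mathcal O(BL\sqrt{\ell/T})$. The proof in [5] takes $\eta=\eta_B$.

**(b) Unrestricted multipliers.** Here $\Lambda=\mathbb R$, $\eta=1/T$ and $\nu=\mathcal O(L^2\ell^2/T)$.

In (a), the proof in [5] implicitly applies the condition $|\lambda|\le B$ to the plays $\lambda_t$ as well. It does so when it bounds its correction term, which equals $\frac1\eta\sum_t(\lambda_t-\lambda)(\lambda_t-\lambda_T)$, by $B^2T/\eta$. We state this condition explicitly, and Section 3.2 treats the statement without it. Our proof also covers the *clipped* update, which enforces the condition by replacing $\lambda_{t+1}$ in (1) with the nearest point of $[-B,B]$.

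## 3. How Far Is the Average Play from a Saddle Point?

Both inequalities in (2) concern the single function
$$
G(q,\lambda)=L_T(\bar q,\lambda)-L_T(q,\bar\lambda).
$$
They read $G(q,\bar\lambda)\le\nu$ and $G(\bar q,\lambda)\le\nu$. It therefore suffices to prove $G\le\nu$ on $\Delta\times(\Lambda\cup\{\bar\lambda\})$.

### 3.1. Convergence Analysis

We first use the best responses to eliminate $q$ and $e$. All proofs are in the Appendix.

**Lemma 1.** *For all $q\in\Delta$ and $\lambda\in\mathbb R$,*
$$
G(q,\lambda)\le\frac1T\sum_t(\lambda-\lambda_t)\,r_t+\frac{(\bar\lambda-\lambda_T)^2-(\lambda-\lambda_T)^2}{2\eta}. \tag{3}
$$

Estimating the right side directly gives the main theorem, for every step size and with explicit constants.

**Theorem 2.** *For every $T\ge1$ and $\eta>0$, the average play is a $\nu$-approximate saddle point on $\Lambda$ in each of the following cases.*

- **(a)** *$\Lambda=[-B,B]$, the plays $\lambda_1,\dots,\lambda_T$ lie in $\Lambda$ (with or without clipping), and*
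$$\nu=\frac{4B^2}{\eta}+\frac{\eta L^2\ell}{2T}.$$
*For $\eta=\eta_B$ this is $\nu=\frac92BL\sqrt{\ell/T}$.*
- **(b)** *$\Lambda=\mathbb R$ and $\nu=2\eta L^2$. For $\eta=1/T$ this is $\nu=2L^2/T$.*

Part (b) comes from a count. Step $s$ has length at most $\eta L/s$, and it lies between $\lambda_T$ and exactly $s$ earlier plays in the sequence. So the mean distance from the plays to the proximal center $\lambda_T$ is at most $\eta L$, whichever way the steps point.

### 3.2. Can We Drop the Bound on the Plays?

The update (1) need not keep the plays in $[-B,B]$. One may therefore read regime (a) as restricting only the comparison point $\lambda$ in (2). With an absolute constant in the $\mathcal O$, that statement is false, as Section 4.2 shows. As a statement about a fixed problem with $T\to\infty$, it is true.

**Proposition 3.** *Fix $e$, $d$, $L$ and $B$. There is a constant $C$ such that, for every $T$, the unclipped algorithm (1) with $\eta=\eta_B$ gives a $C\sqrt{\ell/T}$-approximate saddle point on $[-B,B]$. No condition on the plays is needed.*

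This case is not covered by the argument in [5], and the proof of Theorem 2 does not use it.

## 4. Examples

**Overview.** Our **first** example shows that Theorem 2(b) is sharp. Our **second** shows that the condition on the plays cannot be deleted from Theorem 2(a). Both use the unclipped update, for which averaging $\lambda_T-\lambda_t=\eta\sum_{s=t}^{T-1}r_s/s$ over $t$ gives
$$
\lambda_T-\bar\lambda=\frac\eta T\sum_{s=1}^{T-1}r_s. \tag{4}
$$

### 4.1. Short Steps

**Setup.** Take $e=(\frac14,\frac12)$, $d=(\frac12,0)$, $L=\frac12$ and $\eta=1/T$.

**Results.** Every play satisfies $\lambda_t\le(T-1)\eta L<\frac12$. The first classifier is therefore always chosen, and $r_t=L$. By (4), $\lambda_T-\bar\lambda=\eta L(1-1/T)$. The parabola $L_T(\bar q,\cdot)$ peaks at $\lambda_T+\eta L$, so
$$
\max_\lambda G(\bar q,\lambda)=\frac{(\lambda_T+\eta L-\bar\lambda)^2}{2\eta}=2\eta L^2\Big(1-\frac1{2T}\Big)^2 .
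$$
Meanwhile $\langle\bar q,d\rangle=\frac12$ for every $T$, although the second classifier has zero disparity.

**Summary.** The constant $2$ in Theorem 2(b) cannot be lowered. Also, the guarantee in regime (b) does not by itself imply approximate fairness. In this respect it differs from the guarantee in [1] for the ordinary Lagrangian.

### 4.2. Long Steps

**Setup.** Take $L=B=1$, $T\ge5$ and $\eta=\eta_B$. Let $\rho=\big(\sum_{k=2}^{T-1}1/k\big)^{-1}\le1$, $e=(\frac12,\frac12)$ and $d=(1,-\rho)$. Break ties in favor of the first classifier.

**Results.** The first step gives $\lambda_2=\eta$, and the second classifier is chosen while the multiplier is positive. Hence
$$
\lambda_t=\eta\Big(1-\rho\sum_{k=2}^{t-1}\frac1k\Big)\qquad(2\le t\le T),
$$
which first reaches $0$ at $t=T$. Thus $r_1=r_T=1$, and $r_t=-\rho$ otherwise. As $T\to\infty$ we have $\rho\sim1/\log T$ and $\langle\bar q,d\rangle\sim-\rho$, while (4) gives $\bar\lambda\sim\eta\rho$. Therefore
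$$
G(\bar q,0)=-\bar\lambda\langle\bar q,d\rangle+\frac{\bar\lambda^2}{2\eta}\sim\frac32\,\eta\rho^2\sim\frac{3\sqrt T}{2(\log T)^{5/2}}\longrightarrow\infty .
$$

**Summary.** Without a bound on the plays, the rate in regime (a) is not uniform over problems. The constant in Proposition 3 must depend on more than $B$ and $L$.

## 5. Conclusion

The saddle point theorem for FairALM follows from one averaging inequality and one elementary sum in each regime. For unrestricted multipliers the proof uses only the lengths of the dual steps, and it removes the factor $\log^2T$. For bounded multipliers the rate of [5] holds with an absolute constant when the plays are bounded, and with a problem-dependent constant in general.

## 6. Appendix

### 6.1. Proof of the main theorem

**Proof of Lemma 1.** By linearity and the choice of $i_t$,
$$
\langle\bar q,e+\lambda d\rangle=\frac1T\sum_t(e_{i_t}+\lambda r_t),
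\qquad
\langle q,e+\bar\lambda d\rangle=\frac1T\sum_t\langle q,e+\lambda_td\rangle\ge\frac1T\sum_t(e_{i_t}+\lambda_tr_t).
$$
Subtracting, and including the two proximal terms, gives (3). ∎

**Proof of Theorem 2.** We bound the right side of (3) in each case.

**(a) The case $|\lambda|\le B$.** Put $a_t=(\lambda-\lambda_t)^2$. Then $a_{t+1}\le(\lambda-\lambda_t-\eta r_t/t)^2$: this is an equality for (1), and clipping does not increase the distance to $\lambda\in[-B,B]$. Expanding the square and multiplying by $t$ gives
$$
2\eta(\lambda-\lambda_t)r_t\le t(a_t-a_{t+1})+\frac{\eta^2L^2}{t}.
$$
Now $\sum_tt(a_t-a_{t+1})=\sum_ta_t-Ta_{T+1}\le\sum_ta_t$ and $\sum_t1/t\le\ell$. So (3) yields
$$
G(q,\lambda)\le\frac1{2\eta}\Big[\frac1T\sum_t(\lambda-\lambda_t)^2+(\bar\lambda-\lambda_T)^2\Big]+\frac{\eta L^2\ell}{2T}. \tag{5}
$$
Every square in the bracket is at most $4B^2$, so $G(q,\lambda)\le4B^2/\eta+\eta L^2\ell/(2T)$. Since $\bar\lambda\in[-B,B]$, both inequalities in (2) follow.

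**(b) The case $\lambda\in\mathbb R$.** Exchanging the order of summation,
$$
\frac1T\sum_t|\lambda_T-\lambda_t|\le\frac1T\sum_t\sum_{s=t}^{T-1}\frac{\eta L}{s}=\frac1T\sum_{s=1}^{T-1}s\cdot\frac{\eta L}{s}\le\eta L .
$$
In particular $|\bar\lambda-\lambda_T|\le\eta L$. With $u=|\lambda-\lambda_T|$, inequality (3) gives
$$
G(q,\lambda)\le L(u+\eta L)+\frac{\eta^2L^2-u^2}{2\eta}=2\eta L^2-\frac{(u-\eta L)^2}{2\eta}\le2\eta L^2 .
$$
This holds for every real $\lambda$, so both inequalities in (2) follow. ∎

### 6.2. More details on unbounded plays

**Proof of Proposition 3.** Constants may depend on $e,d,L,B$. Both $1/\eta$ and $\eta\ell/T$ are constant multiples of $\sqrt{\ell/T}$. So we need $G(q,\lambda)=\mathcal O(1/\eta+\eta\ell/T)$ for $\lambda\in[-B,B]\cup\{\bar\lambda\}$. Theorem 2(b) covers any finite set of values of $T$, so we may take $T$ large.

If $d=0$, all plays are $0$ and (3) gives $G\le0$. Otherwise let $\rho$ be the least nonzero $|d_i|$. Choose $K\ge0$ so that any two lines $e_i+\lambda d_i$ of different slopes cross within $[-K,K]$. Then $r_t=\min_id_i$ when $\lambda_t>K$, and $r_t=\max_id_i$ when $\lambda_t<-K$. By the symmetry $(d,\lambda)\mapsto(-d,-\lambda)$, three cases remain.

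**1. $d$ has entries of both signs.** Suppose $\lambda_t>K$, and let $s<t$ be the last earlier round with $\lambda_s\le K$. Then
$$
0<\lambda_t-K\le\frac{\eta L}{s}-\eta\rho\sum_{k=s+1}^{t-1}\frac1k\le\frac{\eta L}{s}-\eta\rho\log\frac{t}{s+1}.
$$
This forces $t\le2s\exp(L/\rho)$ and $\lambda_t\le K+\eta L/s$. The same argument applies below $-K$, so for all $t$,
$$
|\lambda_t|\le K+2L\exp(L/\rho)\,\frac\eta t .
$$
Since $\eta^2=\mathcal O(T)$, the quantities $\frac1T\sum_t\lambda_t^2$, $\bar\lambda$ and $\lambda_T$ are all $\mathcal O(1)$. Without clipping, the derivation of (5) is valid for every real $\lambda$ and needs no bound on the plays. Its bracket is now $\mathcal O(1)$, as required.

**2. $d\ge0$ and $r_1>0$.** The plays are nondecreasing, and $\lambda_2\ge\eta\rho>\max(K,2B)$ for large $T$. Hence $r_t=m:=\min_id_i$ for $t\ge2$, and $B\le\bar\lambda\le\lambda_T\le\eta L\ell$. For every $\lambda\le\bar\lambda$ the last term of (3) is nonpositive, so
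$$
G(q,\lambda)\le(\lambda-\bar\lambda)\,m+\frac{\lambda(r_1-m)}{T}\le\frac{\bar\lambda L}{T}\le\frac{\eta L^2\ell}{T}.
$$

**3. $d\ge0$ and $r_1=0$.** Classifier $i_1$ has least error and zero disparity. At any positive multiplier it beats every classifier with $d_i>0$. Hence at most one $r_s$ is nonzero, and $\lambda_s=0$ in that round. It follows that $0\le\bar\lambda\le\eta L$, and (4) gives $|\lambda_T-\bar\lambda|\le\eta L/T$. By (3),
$$
G(q,\lambda)\le\frac{(B+\eta L)L}{T}+\frac{\eta L^2}{2T^2}=\mathcal O\Big(\frac{\eta\ell}{T}\Big).\qquad∎
$$
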